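\documentclass[a4paper,conference]{IEEEtran}

\usepackage{amssymb,mathtools,amsthm}
\usepackage{hyperref}

\newcommand{\Ball}{\mathsf{B}}
\newcommand{\Hyp}{\mathsf{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sphere}{\mathbb{S}}
\newcommand{\rw}{\mathbf{w}}
\newcommand{\rb}{\mathbf{b}}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\renewcommand{\thethm}{\Roman{section}}
\newtheorem*{lem}{Lemma}
\newtheorem*{defn}{Definition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\title{Separating balls with random hyperplanes:\\
a short proof by projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Schavemaker's formula for the
probability that a fully random hyperplane separates two Euclidean
balls. Projecting the balls onto the weight vector identifies the
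separating biases. Projecting the sphere of weights onto its equatorial
ball then gives both terms of the formula by a single cancellation. The
formulas for partly random hyperplanes follow from the same two steps.
\end{abstract}

\section{Introduction}\label{sec:intro}

This note simplifies the computation, due to Schavemaker \cite{olov}, of
the probability that a hyperplane $\{u:(w\mid u)=b\}$ passes between two
given balls when its bias $b$, its weight $w$, or both are drawn
uniformly at random. The main result is the formula for the last case,
Theorem~\ref{thm:full} below. The question comes from the work of
Dirksen et al.\ \cite{dirksen} on random neural networks, in which every
neuron of the first layer contributes one such hyperplane.

The proof in \cite{olov} is built on the double cone tangent to both
balls. It determines the dual of this cone in projective space, argues
that the best hyperplanes pass through the vertex, and measures the slab
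of separating hyperplanes by plane trigonometry. It then invokes Li's
formula for the area of a spherical cap \cite{li} and the Funk--Hecke
formula, and evaluates the remaining integral. We know of no other
published proof. (The problem is also treated in the dissertation
\cite{thesis}, whose full text was not available to us.)

We replace all of that geometry by a comparison of two intervals on the
real line. We replace the two cited formulas by the area element of a
hemisphere, which is the reciprocal of its height. Since the length of
the interval of separating biases is an affine function of the same
height, the final integral splits into the integral of a power and the
integral defining the incomplete beta function. No outside result beyond
calculus is used.

The ingredients are classical. Fixing a direction and measuring the
admissible offsets is the method of Buffon's needle problem and of
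Crofton \cite{crofton}; both \cite{olov} and \cite{dirksen} also
condition on the weight. Closest in method is Jacques, who treats
Buffon's needle in $\R^n$ in \cite{needle}. In \cite{dumbbell} he throws
a ``dumbbell'' of two equal balls onto equispaced parallel hyperplanes
and bounds the probability that none of them passes between the balls.
The beta density in \S\ref{sec:weights} is well known and is equivalent
to the cap formula; we include its proof. Our contribution is the
shorter derivation.

Notation and the first projection are in \S\ref{sec:setting}. Random
biases, random weights and the fully random case occupy
\S\S\ref{sec:biases}--\ref{sec:full}, with theorems numbered as in
\cite{olov}; in the first of these a quantifier has to be corrected. The
three probabilities are compared in \S\ref{sec:discussion}.

\section{Setting}\label{sec:setting}

Our hypotheses are those of \cite{olov}. Fix $n\geq2$, and write
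$(\cdot\mid\cdot)$ for the inner product of $\R^n$ and
$\lvert\cdot\rvert$ for its norm. We are given open balls $\Ball[c,r]$
and $\Ball[x,p]$, with centers $c,x$ and radii $r,p>0$, such that
\[
d:=\lvert c-x\rvert=p+r+\delta,\qquad\delta>0.
\]
Fix $k\geq\max\{\lvert c\rvert,\lvert x\rvert\}$. The random weight
$\rw$ is uniform on the unit sphere $\sphere^{n-1}$, the random bias
$\rb$ is uniform on $[-k,k]$, and the two are independent. We abbreviate
\[
\omega=\frac{x-c}{d},\quad\sigma=\frac{p+r}{d},\quad
\Q=1-\sigma^2,\quad m=\frac{n-1}{2}.
\]

\begin{defn}
For $w\in\sphere^{n-1}$ and $b\in\R$, the hyperplane
$\Hyp[w;b]=\{u:(w\mid u)=b\}$ \emph{separates} if $(w\mid\cdot)-b$ is
positive on one of the two balls and negative on the other. The
\emph{gap} of $w$ is
\[
G(w)=\{b\in\R:\Hyp[w;b]\text{ separates}\}.
\]
\end{defn}

\begin{lem}
The gap $G(w)$ is nonempty exactly when
$\lvert(w\mid\omega)\rvert\geq\sigma$. It is then a subinterval of
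$[-k,k]$ of length $d\,(\lvert(w\mid\omega)\rvert-\sigma)$.
\end{lem}

\begin{proof}
Since $G(-w)=-G(w)$, we may assume $(w\mid\omega)\geq0$. The map
$(w\mid\cdot)$ sends the two balls onto the open intervals with
midpoints $(w\mid c)\leq(w\mid x)$ and radii $r$ and $p$. Hence
\begin{equation}\label{eq:gap}
b\in G(w)\iff(w\mid c)+r\leq b\leq(w\mid x)-p.
\end{equation}
The upper bound minus the lower bound is $d\,((w\mid\omega)-\sigma)$.
Every such $b$ lies between $(w\mid c)$ and $(w\mid x)$, both of which
belong to $[-k,k]$.
\end{proof}

\section{Random biases}\label{sec:biases}

We begin with a weight that is chosen optimally before the bias is
drawn.

\begin{thm}\label{thm:biases}
In the setting of \S\ref{sec:setting},
\begin{gather*}
\max_{w\in\sphere^{n-1}}\Prob\{\Hyp[w;\rb]\text{ separates}\}\\
=\Prob\{\Hyp[\pm\omega;\rb]\text{ separates}\}=\delta/(2k)
\end{gather*}
for either choice of sign.
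\end{thm}

\begin{proof}
By the Lemma, the probability for a given $w$ is
$\frac{d}{2k}\max\{\lvert(w\mid\omega)\rvert-\sigma,0\}$. This is
largest at $w=\pm\omega$, and $d(1-\sigma)=\delta$.
\end{proof}

\begin{rem}
In \cite{olov} the first quantity is written as
$\Prob\{\exists w:\Hyp[w;\rb]\text{ separates}\}$. Read literally, this
lets $w$ depend on $\rb$, and the equality then fails. Take $c=(-3,4)$,
$x=(3,4)$, $r=p=1$ and $k=5$, so that $\delta/(2k)=2/5$. For
$\lvert b\rvert\leq3$, the unit vector $w=(\sqrt{1-b^2/16},\,b/4)$
satisfies
\[
(w\mid x)-b=b-(w\mid c)\geq3\sqrt7/4>1.
\]
Thus $\Hyp[w;b]$ separates, and the literal probability is at least
$3/5$. The other two theorems of \cite{olov} hold as stated there.
\end{rem}

\section{Random weights}\label{sec:weights}

For $\alpha,\beta>0$ and $\kappa\in[0,1]$, the regularized incomplete
beta function is
\[
I(\kappa;\alpha,\beta)=\frac1{B(\alpha,\beta)}
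\int_0^\kappa t^{\alpha-1}(1-t)^{\beta-1}\,dt,
\]
where $B(\alpha,\beta)$ is the same integral taken over $[0,1]$.

We need the distribution of $T=1-(\rw\mid\omega)^2$. The two open
hemispheres with poles $\pm\omega$ cover $\sphere^{n-1}$ up to a null
set. They are the graphs of $\pm h$ over the open unit ball of
$\omega^\perp\cong\R^{n-1}$, where $h(y)=\sqrt{1-\lvert y\rvert^2}$. On
each of them $T=\lvert y\rvert^2$, and the area element is
\[
\sqrt{1+\lvert\nabla h\rvert^2}\,dy
=\frac{dy}{\sqrt{1-\lvert y\rvert^2}}.
\]
The volume of $\{y:\lvert y\rvert^2\leq t\}$ is proportional to $t^m$,
so $T$ has density proportional to $t^{m-1}/\sqrt{1-t}$. After
normalization, this density is
\begin{equation}\label{eq:density}
\frac1{B(m,\frac12)}\,\frac{t^{m-1}}{\sqrt{1-t}},\qquad0<t<1.
\end{equation}

\begin{thm}\label{thm:weights}
Put $v=\frac{p}{p+r}c+\frac{r}{p+r}x$. In the setting of
\S\ref{sec:setting},
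\begin{gather*}
\Prob\{\exists b\in[-k,k]:\Hyp[\rw;b]\text{ separates}\}\\
=\Prob\{\Hyp[\rw;(\rw\mid v)]\text{ separates}\}
=I(\Q;\tfrac{n-1}2,\tfrac12).
\end{gather*}
\end{thm}

\begin{proof}
By the Lemma, the first event is
$\{G(\rw)\neq\varnothing\}=\{T\leq\Q\}$, which has probability
$I(\Q;m,\frac12)$ by \eqref{eq:density}. The second event is the same,
because a nonempty gap $G(w)$ always contains $(w\mid v)$. To see this,
assume as before that $(w\mid\omega)\geq0$, and note that
\[
(w\mid v)=\frac{p\,\bigl((w\mid c)+r\bigr)
+r\,\bigl((w\mid x)-p\bigr)}{p+r}
\]
is a convex combination of the endpoints in \eqref{eq:gap}.
\end{proof}

\section{Fully random case}\label{sec:full}

The main formula needs only the Lemma and \eqref{eq:density}.

\begin{thm}\label{thm:full}
In the setting of \S\ref{sec:setting},
\begin{gather*}
\Prob\{\Hyp[\rw;\rb]\text{ separates}\}=\\
\frac{\lvert c-x\rvert}{2k}
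\biggl(\frac{\Q^{(n-1)/2}}{\frac{n-1}2B(\frac{n-1}2,\frac12)}
-\tfrac{p+r}{p+r+\delta}\,I(\Q;\tfrac{n-1}2,\tfrac12)\biggr).
\end{gather*}
\end{thm}

\begin{proof}
By the Lemma, the probability that $\rb\in G(\rw)$ given $\rw$ is
$\frac d{2k}(\sqrt{1-T}-\sigma)$ if $T\leq\Q$, and zero otherwise. By
\eqref{eq:density}, its expectation is $d/(2k)$ times
\begin{align*}
&\frac1{B(m,\frac12)}\int_0^{\Q}\bigl(\sqrt{1-t}-\sigma\bigr)
 \frac{t^{m-1}}{\sqrt{1-t}}\,dt\\
&\quad=\frac1{B(m,\frac12)}\int_0^{\Q}
 \biggl(t^{m-1}-\sigma\frac{t^{m-1}}{\sqrt{1-t}}\biggr)dt\\
&\quad=\frac{\Q^m}{mB(m,\frac12)}-\sigma I(\Q;m,\tfrac12).\qedhere
\end{align*}
\end{proof}

\section{Discussion}\label{sec:discussion}

Write $P_b$, $P_w$ and $P_{w,b}$ for the probabilities in Theorems
\ref{thm:biases}, \ref{thm:weights} and \ref{thm:full}. The case made in
\cite{olov} for partly random neural networks draws on three estimates:
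$P_{w,b}\leq P_w$, $P_{w,b}\leq P_b$, and
$P_{w,b}\leq1/(mB(m,\frac12))=O(n^{-1/2})$. All three follow, in a
stronger form, from one bound on the gap.

Put $S=\lvert(\rw\mid\omega)\rvert=\sqrt{1-T}$. Since $S\leq1$, we have
$d(S-\sigma)\leq d(1-\sigma)S=\delta S$, so the Lemma gives
\[
P_{w,b}\leq\frac{\delta}{2k}\,
\E\bigl(S\,\mathbf 1_{\{S\geq\sigma\}}\bigr).
\]
The expectation is at most $\Prob\{S\geq\sigma\}=P_w$. It is also at
most $\E S$, which equals $1/(mB(m,\frac12))$ by \eqref{eq:density}.
Finally, $\E S\leq(\E S^2)^{1/2}=n^{-1/2}$, because the $n$ squared
coordinates of $\rw$ in any orthonormal basis are identically
distributed and sum to one. Therefore
\[
P_{w,b}\leq P_bP_w\quad\text{and}\quad
P_{w,b}\leq\frac{P_b}{mB(m,\frac12)}\leq\frac{P_b}{\sqrt n}.
\]
In particular, when the bias is random, replacing a random weight by the
best fixed weight multiplies the separation probability by at least
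$\sqrt n$, for every pair of balls as in \S\ref{sec:setting}.

\end{document}
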